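# How Much of the Joint Wasserstein Distance Can a Predictor See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two domains are often aligned by reducing the Wasserstein distance $W$ between their joint distributions of features and labels. This distance bounds the risk gap of every Lipschitz predictor under every Lipschitz loss. However, the bound may be loose for all of them at once. We determine by how much. For regression with $k$ outputs, the largest risk gap is at least $c_kW^{1+3k/4}$ in every feature dimension, and we construct domains that attain this rate. For each fixed feature dimension we also find the exact rate, which is different. For $K$ classes, we construct domains on which $W$ exceeds every risk gap by a factor of order $\sqrt K/\log^{3/2}K$, for any prescribed number of outputs. This is optimal up to the logarithm. The examples involve no shift in the feature marginal or in the label marginal.

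## 1. Introduction

A model that serves several domains should perform about equally well on each. Andéol et al. [1] pursue this by learning features for which the joint distributions $P,Q$ of features and labels are close in Wasserstein distance. Their guarantee (Theorem 2 of [1], in its population form) is

$$|\mathcal R_P(f)-\mathcal R_Q(f)|\le\kappa\sqrt{1+\lambda^2}\;W(P,Q)\tag{1}$$

for every $\lambda$-Lipschitz predictor $f$ and $\kappa$-Lipschitz loss.

The two sides of Eq. (1) test the domains differently. A joint critic may apply a separate function of the features for each label. A predictor must produce one output before the label is revealed. Part of $W$ may therefore be invisible to every predictor and every loss, and an objective that penalizes $W$ asks for more than equal performance requires.

We measure this excess by comparing $W$ with the largest risk gap $G$, which is the smallest quantity that could replace it in Eq. (1). We contribute examples in which $G$ is far smaller than $W$, together with matching converse inequalities. For scalar regression, the worst case is $G\asymp W^{3/2}$ in each fixed feature dimension $d\ge2$, and $G\asymp W^{7/4}$ when the dimension is unrestricted. For classification, the worst ratio $W/G$ is $K^{1/2-o(1)}$, and widening the predictor does not reduce it.

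## 2. Related work

### 2.1 Risk Bounds Across Domains

Wasserstein risk bounds were developed for feature marginals in [3, 4] and for joint distributions in [2, 1]. For a fixed loss, the largest risk gap over a class of predictors is the $\mathcal Y$-discrepancy of [5]. We also maximize over losses, since Eq. (1) covers all of them. The lower bounds of [6, 7] show that invariance costs accuracy when label marginals differ. They do not address the tightness of Eq. (1), and they vanish on our examples.

### 2.2 Sliced Wasserstein Distances

The closest comparisons that we know of concern linear projections. The optimal Hölder exponents for bounding $W$ by its sliced and max-sliced versions are $1/d$ and $2/(d+2)$ (see [8, 9, 10]). Without labels, a nonlinear scalar projection loses nothing, because a Kantorovich potential can serve as the projection; see [11]. In our problem, one nonlinear map must serve all labels at once. To our knowledge, the rates for this problem are new.

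### 2.3 Metric Geometry

Representing a metric space by cosets in a Hamming cube goes back to Bourgain [12] and Khot and Naor [13]. Square roots of arbitrary metrics were placed in Wasserstein spaces in [14]. Our Fourier estimate is a form of the Hilbert-space metric cotype inequality [15]. We also use the Riesz product of Salem and Zygmund [16], orthogonality across scales in the spirit of [17], and a count of superpositions in the spirit of Vitushkin [18].

## 3. Risk Gaps and Optimal Transport

Features lie in the Euclidean unit ball $B^d$, and labels lie in a compact subset $\mathcal Y$ of a Euclidean space. As in [1], the product carries the Euclidean metric, so that
$$W(P,Q)=\sup_{\|\varphi\|_{\rm Lip}\le1}\int\varphi\,d(P-Q).$$

**Definition 1.** The largest risk gap with $k$ outputs is
$$G_k(P,Q)=\sup_{f,\mathcal L}\Big|\int\mathcal L(f(z),y)\,d(P-Q)\Big|,$$
where $f:B^d\to\mathbb R^k$ is 1-Lipschitz and $\mathcal L:\mathbb R^k\times\mathcal Y\to\mathbb R$ is 1-Lipschitz in each argument.

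By rescaling, the left side of Eq. (1) is at most $\kappa\max(1,\lambda)G_k$. Also $G_k\le\sqrt2\,W$. Up to a factor $\sqrt2$, $G_k$ is the largest Wasserstein distance between the two laws of $(f(z),y)$.

**Remark 1.** In [1], predictions lie in $\mathcal Y$ and losses are symmetric and nonnegative. Our examples cover that smaller class automatically. Our converses hold for it too: see Supplementary Note A.6 for regression and A.5 for classification.

## 4. Relating Risk Gaps to the Wasserstein Distance

This section states the results and explains the ideas behind them. Full proofs are in Supplementary Note A.

### 4.1 Serving Many Labels with One Predictor

We begin with $m$ signals that can each be read from the features, but that cannot pass through a predictor together.

**Lemma 1.** *For all $m,k\ge1$ there are a dimension $d$, a random unit vector $Z\in\mathbb R^d$ with finitely many values, and centered random variables $\xi_1,\dots,\xi_m\in[-1,1]$ with the following properties.*

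*(i) For each $b$, some 4-Lipschitz $S_b:\mathbb R^d\to[-1,1]$ satisfies $\mathbb E[\xi_bS_b(Z)]\ge1/4$.*

*(ii) For all 1-Lipschitz $f:\mathbb R^d\to\mathbb R^k$ and $g_1,\dots,g_m:\mathbb R^k\to\mathbb R$,*
$$\Big|\frac1m\sum_b\mathbb E[\xi_b\,g_b(f(Z))]\Big|\le\min\{Cm^{-1/4},\;C_km^{-3/4}\}.$$
*Here $C$ is absolute and $C_k$ depends only on $k$.*

The construction forces every predictor to act like a $\frac12$-Hölder function on a torus with the maximum metric. The next lemma goes in the opposite direction. It packs any $m$ smooth signals into one scalar predictor, at the same cost $m^{3/4}$.

**Lemma 2.** *Let $\psi_1,\dots,\psi_m:\mathbb R^d\to[-1,1]$ be 1-Lipschitz with 1-Lipschitz gradients, and let $L\ge m^{1/4}$. There are $8L$-Lipschitz functions $h_\tau:\mathbb R^d\to[-2,2]$, indexed by $\tau\in\{\pm1\}^m$, such that for uniform $\tau$ and all $b,z$,*
$$\big|\mathbb E_\tau[\tau_bh_\tau(z)]-m^{-1/2}\psi_b(z)\big|\le4e^{-L^2/2}.$$

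### 4.2 Sharp Rates for Regression

Let $\mathcal Y=[0,1]^k$, and define
$$\omega_{d,k}(w)=\inf\{G_k(P,Q):W(P,Q)\ge w\},$$
where $P,Q$ range over distributions on $B^d\times\mathcal Y$. Below, $\asymp$ means equality up to constant factors for all sufficiently small $w$.

**Theorem 1.** *With constants depending only on $k$,*
$$\inf_d\,\omega_{d,k}(w)\asymp w^{1+3k/4}.$$
*The rate is attained by pairs with equal feature marginals and equal label marginals.*

At resolution $w$ there are about $m=w^{-k}$ distinguishable labels, and Lemmas 1 and 2 show that they cost a factor $m^{3/4}$. For scalar targets, the theorem says that $W\le CG_1^{4/7}$ in every dimension, and that $4/7$ is the best such exponent.

In fixed dimension, a predictor can also pack nearby feature cells into distinct outputs. The efficiency of this packing is governed by optimal matching.

**Theorem 2.** *With constants depending only on $d$ and $k$,*
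$$\omega_{d,k}(w)\asymp\begin{cases}w,&d\le k,\\ w^{3/2},&k=1,\ d\ge2,\\ w^{d/2}\sqrt{\log(1/w)},&k=2,\ d\in\{3,4\},\\ w^{\min\{d/k,\;1+k/2\}},&\text{otherwise.}\end{cases}$$
*For $d>k$, the rate is attained by pairs with equal feature marginals and equal label marginals.*

Thus Eq. (1) can be reversed up to a constant exactly when there are at least as many outputs as features. For large fixed $d$ the exponent is $1+k/2$, so Theorem 1 is not a limiting case of Theorem 2.

### 4.3 Near-Sharp Constants for Classification

Now let $\mathcal Y$ consist of the one-hot vectors in $\mathbb R^K$, and let predictors output real scores.

**Theorem 3.** *Every pair satisfies $W\le2\sqrt K\,G_k$ when $k\ge K$. Conversely, for every even $K$ and every $k$, there are $d$ and distinct $P,Q$ with equal feature marginals and uniform label marginals such that*
$$W(P,Q)\ge c\,\frac{\sqrt K}{\log^{3/2}K}\;G_k(P,Q).$$
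*The constant $c>0$ is absolute.*

Odd $K$ is handled by leaving one class empty. The example assigns a spatial scale to each pair of classes. Lemma 1 forces a useful predictor to oscillate at that scale, and the oscillations at all scales share one Lipschitz bound.

**Remark 2.** The proof also rules out a Johnson–Lindenstrauss principle for Wasserstein distances. One such distance can always be preserved by a 1-Lipschitz map to $\mathbb R$. For the $K$ class-conditional pairs of our example, every 1-Lipschitz map to $\mathbb R^k$ shrinks the sum of the distances by a factor $K^{1/2-o(1)}$. Here $k$ may be any prescribed function of $K$.

## 5. Conclusion

We have determined how far the joint Wasserstein risk bound can be improved while still covering all Lipschitz predictors and losses. The answer is exact up to constants for regression, and up to a factor $\log^{3/2}K$ for classification.

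These are worst-case statements. The examples for Theorems 1 and 3 have very large feature dimension, which we have not optimized. In Theorem 3, $W$ is exponentially small in $K$. When $W\ge1/8$ is required, our construction gives a ratio of order at least $K^{1/4}$ (Supplementary Note A.5), and we do not determine the exact ratio in that regime.

## Supplementary Note A. Proofs of Main Results

We write $\mu=P-Q$. We freely use Kirszbraun's extension theorem and the inequalities of Khintchine, Efron–Stein, McDiarmid and Poincaré. Three further results are needed.

- **Regularization [19].** A bounded 1-Lipschitz function on $\mathbb R^d$ is within $t$, uniformly, of a 1-Lipschitz function whose gradient is $(2/t)$-Lipschitz.
- **Vector Hoeffding inequality [20].** If $v_b\in\mathbb R^d$ and $\sum_b|v_b|^2\le1$, then $\Pr(|\sum_b\tau_bv_b|\ge L)\le2e^{-L^2/2}$ for independent uniform signs $\tau_b$.
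- **Matching [21, 22].** Set $M_1(N)=N^{-1/2}$, $M_2(N)=\sqrt{\log(2N)/N}$, and $M_k(N)=N^{-1/k}$ for $k\ge3$. Take $N$ independent pairs $(x_i,x_i')$ in $[0,1]^k$, where $x_i$ and $x_i'$ have the same law. The expected Wasserstein distance between the two empirical measures is at most $C_kM_k(N)$. If all $2N$ points are independent and uniform, it is at least $c_kM_k(N)$.

**Hat functions.** For $b\in\{0,\dots,n\}^k$ let $\Lambda_b(y)=\prod_i(1-|ny_i-b_i|)_+$. These functions sum to one on $[0,1]^k$, and for even $n$ their span contains the span at resolution $n/2$. If $h$ is $\lambda$-Lipschitz with $\lambda\ge1$ and $|h|\le2/n$, then for all signs $\tau_b$,
$$\Big|\int h(z)\sum_b\tau_b\Lambda_b(y)\,d\mu\Big|\le C_k\lambda G_k.\tag{2}$$
To see this, use $h$ as the first output. As the loss, take that output clipped to $[-2/n,2/n]$ and multiplied by $\sum_b\tau_b\Lambda_b(y)$. This loss is $C_k$-Lipschitz.

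**Sign-flip pairs.** Suppose we are given a random feature $Z$, centered variables $\zeta_1,\dots,\zeta_J\in[-1,1]$, and distinct labels $y_j^\pm$. Draw $j$ uniformly and independently, and then a sign $\varepsilon$ with conditional mean $\zeta_j$. Let $P$ be the law of $(Z,y_j^\varepsilon)$ and $Q$ the law of $(Z,y_j^{-\varepsilon})$. The feature marginals agree, both label marginals are uniform on the $2J$ labels, and
$$\int\varphi\,d\mu=\frac1J\sum_j\mathbb E\big[\zeta_j\big(\varphi(Z,y_j^+)-\varphi(Z,y_j^-)\big)\big].\tag{3}$$

### A.1 Proof of Lemma 1

Let $X$ be uniform on $\mathbb T^m=(\mathbb R/\mathbb Z)^m$, with the maximum metric $\rho$. Put $s_b(x)=\cos2\pi x_b$ and $\xi_b=s_b(X)$. Set
$$\eta=1/m,\qquad t=m^{-1/4},\qquad\delta=1/(2\pi\sqrt m).$$

*Step 1: the features.* Choose a finite net $A\subset\mathbb T^m$ of radius at most $\min(\eta^2/4,1/30)$, with a Borel nearest-point map $x\mapsto\hat x$. Consider the complete graph on $A$ with edge lengths $\rho$, and fix $x_0\in A$. For $x\in A$, let $\Omega_x$ be the family of edge sets whose set of odd-degree vertices is $\{x\}\triangle\{x_0\}$.

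Let $D(\alpha,\alpha')$ be the total length of $\alpha\triangle\alpha'$. If $\alpha\in\Omega_x$ and $\alpha'\in\Omega_{x'}$ with $x\ne x'$, then $\alpha\triangle\alpha'$ contains a path from $x$ to $x'$. Hence $D(\alpha,\alpha')\ge\rho(x,x')$. Toggling the edge $xx'$ is a bijection $\Omega_x\to\Omega_{x'}$ that attains equality.

For each edge $e$ take two unit vectors with inner product $\exp(-\rho(e))$, one for "present" and one for "absent". Their tensor products are unit vectors $\Psi(\alpha)$ with
$$|\Psi(\alpha)-\Psi(\alpha')|^2=2\big(1-e^{-D(\alpha,\alpha')}\big).$$
Given $X$, draw $\alpha_1,\dots,\alpha_N$ independently and uniformly from $\Omega_{\hat X}$, and set
$$Z=N^{-1/2}(\Psi(\alpha_1),\dots,\Psi(\alpha_N)),\qquad N\ge(2\sqrt k/\eta)^4.$$

Values of $Z$ arising from net points $x,x'$ are at least $\sqrt{\rho(x,x')}$ apart. Moreover $|s_b(x)-s_b(x')|\le\min(2,2\pi\rho)\le4\sqrt\rho$. So $s_b(\hat X)$ is a 4-Lipschitz function of $Z$, which we extend and clip to obtain $S_b$. Then $\mathbb E[\xi_bS_b(Z)]\ge\frac12-\frac{2\pi}{30}\ge\frac14$, which proves (i).

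*Step 2: reduction to the torus.* Let $F(x)=\mathbb E[f(Z)\mid X=x]$. Coupling by the toggling bijection gives
$$|F(x)-F(x')|\le\sqrt{2\rho(\hat x,\hat x')}\le\sqrt{2\rho(x,x')}+\eta.\tag{4}$$
In particular, $F$ changes by at most $2t$ over distance $\delta$.

Fix $X$ and one coordinate of $f$, viewed as a function of $(\alpha_1,\dots,\alpha_N)$. Put $a=N^{-1/4}$. Changing $p$ entries changes this function by at most $2\sqrt{p/N}\le a+p/(aN)$. It is therefore within $a$ of its infimal convolution with $1/(aN)$ times the Hamming distance. By Efron–Stein, that convolution has variance at most $1/(a^2N)=a^2$. So the coordinate has standard deviation at most $2a$, and
$$\mathbb E|f(Z)-F(X)|\le2a\sqrt k\le\eta.$$
It now suffices to prove (ii) with $F(X)$ in place of $f(Z)$.

*Step 3: the bound $Cm^{-1/4}$.* Let $V$ be uniform on $[-\delta,\delta]^m$ and independent of $X$. For $\nu\in\mathbb Z^m$, let $q(\nu)$ be its number of nonzero entries. We have $|\sin u/u|\le e^{-1/(6m)}$ for $|u|\ge m^{-1/2}$. Hence
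$$\mathbb Ee^{2\pi i\langle\nu,V\rangle}\le e^{-q(\nu)/(6m)}\le1-q(\nu)/(7m).$$
Parseval's identity gives
$$\frac1m\sum_b\mathbb E|F(X+e_b/2)-F(X)|^2\le\frac4m\sum_\nu q(\nu)|\widehat F(\nu)|^2\le14\,\mathbb E|F(X+V)-F(X)|^2\le56t^2.$$
The shift by $e_b/2$ reverses the sign of $s_b$, so
$$|\mathbb E[\xi_bg_b(F(X))]|\le\tfrac12\mathbb E|F(X+e_b/2)-F(X)|.$$
Cauchy–Schwarz yields the first bound.

*Step 4: the bound $C_km^{-3/4}$.* Define $H_i(x)=\inf_{x'}\{F_i(x')+\rho(x,x')/t\}$ for $i\le k$. By Eq. (4), $0\le F_i-H_i\le2t$. Each $H_i$ is $(1/t)$-Lipschitz for $\rho$, so $\sum_b|\partial_bH_i|\le1/t$ almost everywhere. Integrating by parts,
$$\sum_b\mathbb E[\xi_bg_b(H(X))]\le\sum_{b,i}\mathbb E|\partial_bH_i|\le km^{1/4}.\tag{5}$$

To handle the difference between $F$ and $H$, we use a volume estimate. Let $E\subset\mathbb T^m$ be Borel, with open $\delta$-neighborhood $E^+$, and write $s=(s_b)_b$. For $v\in[-1,1]^m$, the map
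$$x_b\mapsto x_b+\delta v_b\sin(2\pi x_b)/(2\pi)$$
is a diffeomorphism of the torus that sends $E$ into $E^+$. Its Jacobian is $\prod_b(1+\delta v_bs_b)\ge\exp(\delta\langle v,s\rangle-m\delta^2)$. Hence $\int_Ee^{\delta\langle v,s\rangle}\le2\operatorname{vol}(E^+)$. Using $u\le\log p+e^u/p$, we obtain for any $v^1,\dots,v^p\in[-1,1]^m$ that
$$\int_E\max_{j\le p}\langle v^j,s\rangle\le\frac{\log p+2}{\delta}\operatorname{vol}(E^+).\tag{6}$$

Let $U=(F,H)$, and let $U_l$ be $U$ rounded down to the grid $2^{-l}t\,\mathbb Z^{2k}$. Put $\gamma(u,u')=(g_b(u)-g_b(u'))_b$. Then $\gamma(U)=\sum_{l\ge0}\Gamma_l$, where $\Gamma_0=\gamma(U_0)$ and $\Gamma_l=\gamma(U_l)-\gamma(U_{l-1})$. These terms satisfy $\|\Gamma_l\|_\infty\le C_k2^{-l}t$.

On each level set $E$ of $U_0$, the term $\Gamma_l$ takes at most $4^{kl}$ values. Each coordinate of $U$ changes by at most $2t$ over distance $\delta$, so each point lies in at most $C_k$ of the sets $E^+$. Summing Eq. (6) over $E$ and $l$ gives
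$$\mathbb E\langle\gamma(U),s\rangle\le C_k\frac t\delta\sum_{l\ge0}2^{-l}(l+1)\le C_km^{1/4}.$$
Add Eq. (5) and divide by $m$. Replacing each $g_b$ by $-g_b$ gives the absolute value. ∎

### A.2 Proof of Lemma 2

Define
$$R=\prod_b\Big(1+\frac{i\tau_b\psi_b}{\sqrt m}\Big),\qquad V=\frac1{\sqrt m}\sum_b\tau_b\nabla\psi_b,\qquad\chi=\min\{1,(2-|V|/L)_+\},$$
and let $h_\tau=\chi\operatorname{Im}R$. We have $|R|\le(1+1/m)^{m/2}<2$. Logarithmic differentiation, with $|(1+iu)^{-1}-1|\le|u|$, gives $|\nabla R|\le2(|V|+1)$.

The field $V$ is $\sqrt m$-Lipschitz, so $\chi$ has Lipschitz constant at most $\sqrt m/L\le L$. Since $\chi=0$ where $|V|\ge2L$, almost everywhere
$$|\nabla h_\tau|\le2L+2(2L+1)\le8L.$$

Expanding the product shows that $\mathbb E[\tau_b\operatorname{Im}R]=\psi_b/\sqrt m$. The factor $\chi$ changes this expectation by at most $2\Pr(|V|>L)\le4e^{-L^2/2}$. ∎

### A.3 Proof of Theorem 1

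Constants here depend only on $k$.

*The example.* Let $n=\lfloor1/(8w)\rfloor$ and $m=n^k$. Choose $2m$ labels $y_b^\pm\in[0,1]^k$ that are pairwise at least $1/(2n)$ apart. Take the sign-flip pair with feature $Z/n$ and $\zeta_b=\xi_b$ from Lemma 1.

The function $\varphi(z,y_b^\pm)=\pm S_b(nz)/(4n)$ is 1-Lipschitz, so Eq. (3) gives $W\ge1/(8n)\ge w$. For admissible $f,\mathcal L$, apply Lemma 1(ii) to $nf(\cdot/n)$ and $g_b=n\mathcal L(\cdot/n,y_b^\pm)$, once for each sign. Eq. (3) then gives
$$G_k\le Cn^{-1}m^{-3/4}\le Cw^{1+3k/4}.$$

*The converse.* Let $\varphi$ be an optimal potential, extended to $\mathbb R^d\times[0,1]^k$ as a 1-Lipschitz function with $|\varphi|\le C$. For $n=1,2,4,\dots$, let $\varphi_{n,b}$ be the regularization of $\varphi(\cdot,b/n)$ at scale $1/n$. Set
$$\varphi_n(z,y)=\sum_b\varphi_{n,b}(z)\Lambda_b(y),\qquad\varphi_{1/2}=0.$$
Then $|\varphi-\varphi_n|\le C/n$, and
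$$\varphi_n-\varphi_{n/2}=\sum_bp_b(z)\Lambda_b(y),\qquad p_b=(\varphi_n-\varphi_{n/2})(\cdot,b/n).$$
Each $p_b$ is bounded by $C/n$, is 2-Lipschitz, and has a $Cn$-Lipschitz gradient. So for a suitable constant $C_0$, Lemma 2 applies to the $m=(n+1)^k$ functions $\psi_b(z)=np_b(z/n)/C_0$.

Insert $h(z)=h_\tau(nz)/n$ in Eq. (2) and average over $\tau$. The result is
$$\Big|\int(\varphi_n-\varphi_{n/2})\,d\mu\Big|\le Cn^{k/2}\big(LG_k+e^{-L^2/2}\big).$$
Fix a power of two $N$, and take $L=m^{1/4}+\sqrt{(k+2)\log N}$ at each $n\le N$. Then $e^{-L^2/2}\le N^{-1-k/2}$. Summing the geometric series gives
$$W\le C_1/N+CN^{3k/4}G_k.$$
If $W\ge w$, choosing $N\in[2C_1/w,4C_1/w]$ gives $G_k\ge cw^{1+3k/4}$. ∎

### A.4 Proof of Theorem 2

Constants here depend on $d$ and $k$, so after rescaling we may take the features in $[0,1]^d$.

If $d\le k$, use the inclusion as the predictor and an optimal potential as the loss. This gives $G_k\ge W$. Two point masses at distance $w$ give the upper bound.

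Now let $d>k$, and put
$$\theta(n)=\max\{n^{-k/2},\,M_k(n^{d-k})\}.$$
The claim is that $\omega_{d,k}(w)\asymp w\,\theta(1/w)$.

*The converse.* Use hat functions $\Lambda_a$ on the feature cube as well, and let $\mu_{ab}=\int\Lambda_a(z)\Lambda_b(y)\,d\mu$. We show that
$$\frac{\theta(n)}n\sum_{a,b}|\mu_{ab}|\le CG_k.\tag{7}$$
This suffices. The multilinear interpolants of an optimal potential are within $C/n$ of it, so successive dyadic interpolants differ by a combination of the $\Lambda_a\Lambda_b$ with coefficients at most $C/n$ in absolute value. Summing Eq. (7) over dyadic $n\le N$ gives $W\le C/N+CG_k/\theta(N)$. We then take $N$ to be a large constant times $1/w$.

For the term $n^{-k/2}$ in Eq. (7), insert $h=n^{-1}\sum_a\sigma_a\Lambda_a$ in Eq. (2). Maximize over the signs $\sigma_a$ and average over $\tau$. By Khintchine and Cauchy–Schwarz,
$$CnG_k\ge\sum_a\mathbb E\Big|\sum_b\tau_b\mu_{ab}\Big|\ge cn^{-k/2}\sum_{a,b}|\mu_{ab}|.$$

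For the matching term, restrict $a$ to one of the $3^d$ residue classes modulo 3. The supports $T_a$ of the $\Lambda_a$ are then at least $1/n$ apart. Write $a=(a',a'')$ with $a'\in\mathbb Z^k$. Fix signs $\sigma_a$, points $x_a\in[0,1]^k$, and 1-Lipschitz functions $g_{a'b}$ on $[0,1]^k$ that vanish at $0$. Let $[u]$ denote $u$ clipped to $[0,1]$.

For $s\in[-1,1]$, the map equal to $(a'+[s]x_a)/n$ on each $T_a$ is $C$-Lipschitz. Extend it to a $C$-Lipschitz map $f_s$, and define
$$f_s^\pm=f_s+\frac1n\sum_{a:\,\sigma_a=\pm1}\big([s+\Lambda_a]-[s]\big)x_a,\qquad\mathcal L\Big(\frac{a'+x}n,y\Big)=\frac1n\sum_bg_{a'b}(x)\Lambda_b(y),$$
where $x\in[0,1]^k$. The predictors $f_s^\pm$ are $C$-Lipschitz. The loss is bounded by $C/n$ and is $C$-Lipschitz on pieces that are $2/n$ apart, so it has a $C$-Lipschitz extension.

For continuous $p$ and $u\in[0,1]$, we have $\int_{-1}^1\big(p([s+u])-p([s])\big)ds=u\,(p(1)-p(0))$. Since $f_s^+=f_s^-$ outside the sets $T_a$, it follows that
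$$\int_{-1}^1\big(\mathcal L(f_s^+(z),y)-\mathcal L(f_s^-(z),y)\big)ds=\frac1n\sum_{a,b}\sigma_ag_{a'b}(x_a)\Lambda_a(z)\Lambda_b(y).$$
Integrate against $\mu$, maximize over the $g_{a'b}$, and average over independent uniform $\sigma_a$ and $x_a$. With $N'=(n+1)^{d-k}$ and vectors padded by zeros,
$$\sum_{a',b}\mathcal N\big((\mu_{(a',a'')b})_{a''}\big)\le CnG_k,\qquad\mathcal N(v)=\mathbb E\sup_g\sum_{i\le N'}\sigma_iv_ig(x_i).$$
The function $\mathcal N$ is convex, homogeneous, and invariant under permutations and sign changes. Hence $\mathcal N(v)\ge\|v\|_1\mathcal N(\mathbf 1)/N'$. Symmetrization and the matching lower bound give $\mathcal N(\mathbf 1)/N'\ge cM_k(N')$. Summing over residue classes proves Eq. (7).

*The example.* Let $n=\lfloor1/(2w)\rfloor$. For $a\in\{0,\dots,n-1\}^d$ put $z_a^-=a/n$ and $z_a^+=a/n+e_1/(2n)$. Define $y_b^\pm\in[0,1]^k$ in the same way. Draw independent uniform signs $\sigma_{ab}$. Let $P$ be uniform on the points $(z_a^\varepsilon,y_b^{\varepsilon\sigma_{ab}})$, and $Q$ uniform on the points $(z_a^\varepsilon,y_b^{-\varepsilon\sigma_{ab}})$. The marginals agree. The supports are at least $1/(2n)$ apart, so $W\ge w$.

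For a list $\pi=(p_a,q_a)_a$ of pairs in $\mathbb R^k$, define
$$T(\pi)=n^{-d-k}\sum_b\sup_{\|g\|_{\rm Lip}\le1}\sum_a\sigma_{ab}\big(g(p_a)-g(q_a)\big).$$
Then $G_k\le\sup_fT\big((f(z_a^+),f(z_a^-))_a\big)$, and we may assume $f(0)=0$.

Let $\Pi$ be a finite family of lists with $|p_a-q_a|\le h$ throughout. McDiarmid's inequality gives
$$\mathbb E\max_\Pi T\le\max_\Pi\mathbb ET+h\sqrt{2n^{-d-k}\log|\Pi|}.\tag{8}$$
If such a list has at most $D$ distinct pairs, grouping equal pairs and applying Cauchy–Schwarz gives $\mathbb ET\le h\sqrt{D/n^d}$.

Let $f_l$ be the restriction of $f$ to the points $z_a^\pm$, rounded down to $(2^ln)^{-1}\mathbb Z^k$. Neighboring values of $f_0$ differ by a bounded number of grid steps, and each refinement adds $k$ bits per point. So there are at most $\exp(C(l+1)n^d)$ possibilities for $f_l$.

We telescope through the level-zero list $(f_0(z_a^+),f_0(z_a^-))_a$ and the lists $(f_l(z_a^\pm),f_{l-1}(z_a^\pm))_a$ for $1\le l\le\ell$. At level $l$ we have $h\le C2^{-l}/n$ and $D\le C(2^ln)^k$. Therefore
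$$\mathbb EG_k\le\frac Cn\Big(2^{-\ell}+n^{(k-d)/2}\sum_{l=0}^\ell2^{l(k/2-1)}+n^{-k/2}\sum_{l=0}^\ell2^{-l}\sqrt{l+1}\Big).$$
Take $2^\ell\asymp n^{(d-k)/k}$. The right side is then at most $C\theta(n)/n$, unless $k=2$ and $d\in\{3,4\}$.

In those two cases, apply Eq. (8) directly to the lists $(f_\ell(z_a^+),f_\ell(z_a^-))_a$, for which $h\le C/n$. A random sign swaps the two members of a pair, so the matching upper bound gives $\mathbb ET\le CM_2(n^d)$. The second term of Eq. (8) is at most $Cn^{-2}\sqrt{\log n}$, and the rounding error is at most $Cn^{-d/2}$. The total is at most $Cn^{-d/2}\sqrt{\log n}\le C\theta(n)/n$.

In every case, some choice of signs has $G_k\le C\theta(n)/n$. ∎

### A.5 Proof of Theorem 3

Constants here are absolute.

*The converse.* Normalize an optimal potential by $\varphi(0,e_1)=0$, so that $|\varphi|\le2$. Let $f(z)=(\varphi(z,e_j))_{j\le K}/(2\sqrt K)$. This map is 1-Lipschitz and takes values in the unit ball of $\mathbb R^K$. On that ball, which contains the labels, the loss $\mathcal L(u,y)=1-\langle u,y\rangle$ is symmetric, nonnegative and 1-Lipschitz in each argument. The resulting risk gap is $W/(2\sqrt K)$.

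*The example.* Set
$$J=K/2,\qquad r=\lceil2\log_2K\rceil,\qquad m=2^r,\qquad t_j=K^{-j},\qquad R=\sqrt{r+1}.$$
For each $j\le J$, divide $[0,1]^r$ into blocks of side $2t_j$, and divide each block into $m$ cells of side $t_j$. Let $b_j(u)$ be the position, within its block, of the cell containing $u$.

Take $U$ uniform on $[0,1]^r$ and, independently, $J$ independent copies $(Z_j,\xi^j)$ of the construction in Lemma 1. Put $\beta_j=\xi^j_{b_j(U)}$. We use the sign-flip pair with
$$\text{feature }\ \frac1R(U,t_1Z_1,\dots,t_JZ_J),\qquad\zeta_j=\frac{t_J}{t_j}\beta_j.$$
The feature lies in the unit ball.

*The distance is large.* Let $D_j(u)$ be the distance from $u$ to the boundary of its cell at scale $j$. Then $D_j\le t_j/2$, and the mean of $D_j$ on each cell is $t_j/(2r+2)$. The function
$$\phi_j(u,v_1,\dots,v_J)=D_j(u)\,S_{b_j(u)}(v_j/t_j)$$
is 1-Lipschitz in $u$, 2-Lipschitz in $v_j$, and bounded by $1/4$. Distinct labels are $\sqrt2$ apart, so $\varphi(z,y_j^\pm)=\pm\phi_j(Rz)/(3R)$ is 1-Lipschitz. Eq. (3) and Lemma 1(i) give
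$$W\ge\frac{t_J}{12R(r+1)}.\tag{9}$$

*Every risk gap is small.* By Eq. (3) and rescaling,
$$G_k\le\frac{2t_J}{RJ}\sup_{f,g_1,\dots,g_J}\sum_j\frac{|\mathbb E[\beta_jg_j(f)]|}{t_j}.\tag{10}$$
Here $f$ is an $\mathbb R^k$-valued 1-Lipschitz function of $(U,t_1Z_1,\dots,t_JZ_J)$, and each $g_j$ is 1-Lipschitz.

Let $f_j=\mathbb E[f\mid U,Z_1,\dots,Z_j]$ and $\Delta_j=f_j-f_{j-1}$. Let $\bar\Delta_j$ be the average of $\Delta_j$ over $u$ in the block at scale $j$. We have $|f-f_j|\le2(\sum_{i>j}t_i^2)^{1/2}\le4t_j/K$, so
$$|\mathbb E[\beta_jg_j(f)]|\le\frac{4t_j}K+\mathbb E|\Delta_j-\bar\Delta_j|+\big|\mathbb E[\beta_jg_j(f_{j-1}+\bar\Delta_j)]\big|.\tag{11}$$

For the last term, condition on the block and on $Z_1,\dots,Z_{j-1}$. Then $\bar\Delta_j/t_j$ is a 1-Lipschitz function of $Z_j$ that is the same for all $m$ cells. For each cell $b$, the map
$$v\mapsto t_j^{-1}\operatorname*{avg}_{u\in\text{cell }b}\,g_j\big(f_{j-1}(u)+t_jv\big)$$
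is 1-Lipschitz. Lemma 1(ii) therefore bounds the last term by $Ct_jm^{-1/4}\le Ct_j/\sqrt K$, with $C$ independent of $k$.

For the middle term, the Poincaré inequality on cubes of side $2t_j$ gives
$$\mathbb E|\Delta_j-\bar\Delta_j|^2\le t_j^2\sum_{i\le r}\mathbb E|\partial_{u_i}\Delta_j|^2.$$
The $Z_j$ take finitely many values and are independent of $U$, so differentiation in $u$ commutes with the conditional expectations. Thus the $\partial_{u_i}\Delta_j$ are martingale differences of $\partial_{u_i}f$, and $\sum_j\mathbb E|\partial_{u_i}\Delta_j|^2\le1$ for each $i$. By Cauchy–Schwarz,
$$\sum_jt_j^{-1}\,\mathbb E|\Delta_j-\bar\Delta_j|\le\sqrt{Jr}.$$

Substituting into Eqs. (10) and (11) gives $G_k\le C(t_J/R)\sqrt{r/K}$. With Eq. (9), this yields $W\ge c\sqrt K\,r^{-3/2}G_k$. ∎

The bound on Eq. (10) allows unrelated 1-Lipschitz functions for different labels. It therefore bounds the average class-conditional Wasserstein distance after applying $f$. Before applying $f$, that average is at least $W$. This proves Remark 2.

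For the example mentioned in Section 5, take $K=2m$ and the sign-flip pair with feature $Z$ and $\zeta_b=\xi_b$. The potential $\pm S_b/4$ gives $W\ge1/8$, while Lemma 1(ii) gives $G_k\le CK^{-1/4}$.

### A.6 Symmetric Losses in Regression

Let $f,\mathcal L$ be admissible in Definition 1, with $\mathcal Y=[0,1]^k$. After translating, assume $f(0)=0$ and $\mathcal L(0,0)=0$. Let $\chi(y)$ be $2-3y_1$ clipped to $[0,1]$. One of $\mathcal L\chi$ and $\mathcal L(1-\chi)$ carries at least half of the risk gap. The two cases are symmetric, so assume it is the first.

Put $o=(\frac56,\frac12,\dots,\frac12)$, and define
$$\tilde f=o+f/6,\qquad\ell(u,y)=\mathcal L(6(u-o),y)\,\chi(y).$$
The predictor $\tilde f$ takes values in $\mathcal Y$, and $\chi$ vanishes on its range. For a suitable $C_k$, the loss $\ell(u,y)+\ell(y,u)+C_k$ is symmetric, nonnegative and $C_k$-Lipschitz on $\mathcal Y\times\mathcal Y$. At $u=\tilde f(z)$ it equals $\mathcal L(f(z),y)\chi(y)+C_k$. Restricting to the predictors and losses of [1] therefore changes $G_k$ by at most a factor depending on $k$. ∎
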